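# The Weakest Condition for Constraint-based Causal Learning with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faithfulness can be relaxed in incompatible ways, so there is no weakest condition for causal learning. We show that one does exist if the algorithm must stay correct when some variables are hidden. For anterial graphs, and distributions with the intersection property, the condition is that the true graph be Pearl-minimal in every margin. We prove that this alone identifies the Markov equivalence class. The condition excludes only those accidental independences which, occurring alone, would make a margin faithful to a wrong graph. Any combination of the others can be corrected, by a procedure that can be placed in front of PC, FCI or any other algorithm designed for faithful inputs. The condition can hold when adjacency faithfulness and the sparsest Markov representation assumption both fail. No weakest condition exists if minimality is judged among ancestral graphs only.

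**Keywords:** Causal Discovery; Faithfulness; Graphical Models

## 1. Introduction

Constraint-based causal learning tries to recover a causal graph, up to Markov equivalence, from conditional independences. The usual guarantees assume faithfulness, which says that every independence comes from a separation in the graph (Spirtes et al., 2000). Weaker sufficient conditions include restricted faithfulness (Ramsey et al., 2006) and the sparsest Markov representation (SMR) assumption (Raskutti and Uhler, 2018). There is no agreed principle for choosing among identifiability assumptions (Kugler et al., 2026).

Teh et al. (2024) gave a framework for comparing such conditions. They showed that SMR is the weakest of those arising from four notions of minimality, for directed acyclic graphs (DAGs) and for maximal ancestral graphs. They also argued that a meaningful algorithm returns only Pearl-minimal graphs, although Pearl-minimality by itself identifies the graph only under faithfulness. One would like to know the weakest condition over *all* meaningful algorithms. Without a further requirement there is none (Example 3).

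We add one requirement: the algorithm should be correct whichever subset of the variables is recorded. Faithfulness passes to margins, which is why it supports learning with latent confounders. Its usual relaxations do not. We prove the following.

1. Pearl-minimality in every margin identifies the Markov equivalence class. Hence a single algorithm is correct on all margins whenever any meaningful algorithm is (Theorem 1).
2. This condition is faithfulness restricted to a list of statements determined by the graph (Theorem 2). For DAGs of bounded degree, the list is an exponentially small fraction of the dependences asserted by adjacency faithfulness.
3. Under the condition, every accidental independence can be corrected using only the variables that occur in it (Theorem 3).

The main step is a structural result on graphs that agree on every proper subset of their nodes.

The closest earlier work is that of Zhang and Spirtes (2008). For DAGs without hidden variables, they showed that under causal minimality and triangle-faithfulness, any failure of faithfulness can be *detected*. Theorem 2 follows their idea of assuming away only the undetectable failures, and shows that the remaining ones can be *corrected*. Zhalama et al. (2019) studied particular relaxations of faithfulness with latent variables. Faller et al. (2024) proposed agreement across subsets of variables as a check on the output of an algorithm. We know of no earlier condition that has been shown weakest among all those inherited by margins.

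Section 2 gives the background and Section 3 the main results. Section 4 constructs the algorithm. Section 5 makes comparisons and shows that the hypotheses are needed. All proofs are in the appendix.

## 2. Preliminaries

### 2.1 Graphs and Independence Models

An *independence model* on a finite set $V$ is a set $J$ of triples $\langle X,Y\mid Z\rangle$ of disjoint subsets, where $X$ and $Y$ are non-empty and their order is ignored. A triple is *elementary* if $X$ and $Y$ are single nodes. We abbreviate $V\setminus\{a,b\}$ to $V\setminus ab$. The *margin* $J_W$ consists of the triples of $J$ whose nodes all lie in $W$.

The model is a *graphoid* if membership of $\langle X,Y\cup Y'\mid Z\rangle$

- is equivalent to that of both $\langle X,Y\mid Z\rangle$ and $\langle X,Y'\mid Z\cup Y\rangle$ (decomposition, weak union and contraction), and
- follows from that of both $\langle X,Y\mid Z\cup Y'\rangle$ and $\langle X,Y'\mid Z\cup Y\rangle$ (intersection).

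It is *compositional* if membership also follows from that of both $\langle X,Y\mid Z\rangle$ and $\langle X,Y'\mid Z\rangle$.

We write $J(P)$ for the conditional independences of a distribution $P$, and $P_W$ for its marginal on $W$. **Except in Example 4, $J(P)$ is assumed to be a graphoid.** This is so whenever $P$ has a positive density. Only $J(P)$ is ever used, so it may be replaced by an arbitrary graphoid.

A graph has at most one edge between two nodes: a *line* $i-j$, an *arrow* $i\to j$, or an *arc* $i\leftrightarrow j$. If $i\to j$, then $j$ is a *child* of $i$. A node $i$ is *anterior* to $j$ if $i=j$, or if some path from $i$ to $j$ consists of lines and of arrows pointing towards $j$. We write $\operatorname{ant}(A)$ for the nodes anterior to some node of $A$, and call $A$ an *anterior set* if $\operatorname{ant}(A)=A$.

**Definition 1** (Anterial graphs; Sadeghi, 2016). A graph is *anterial* if, whenever $i\to j$ or $i\leftrightarrow j$, the node $j$ is not anterior to $i$.

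From now on, "graph" means anterial graph. The class contains undirected graphs, DAGs, chain graphs and ancestral graphs. Teh et al. (2026) interpret it causally, and Meek and Sadeghi (2026) show that it gives the same models as their larger class of separable mixed graphs.

A *section* of a walk is a maximal subwalk of lines, possibly a single node. It is a *collider section* if it is preceded and followed by edges with an arrowhead at the section. A walk is *connecting* given $Z$ if its collider sections all meet $Z$ and its other sections all avoid $Z$. We write $X\perp_G Y\mid Z$ if no such walk joins $X$ to $Y$. These separations form the model $J(G)$. Graphs with the same model are *Markov equivalent*.

We use three known facts.

- **(F1)** $J(G)$ is a compositional graphoid (Lauritzen and Sadeghi, 2018).
- **(F2)** For every $W\subseteq V$ there is a graph $G_W$ on $W$ with $J(G_W)=J(G)_W$. Likewise, the model obtained by conditioning on $C$, namely $\{\langle X,Y\mid Z\rangle: X\perp_G Y\mid Z\cup C\}$ on $V\setminus C$, is the model of a graph (Sadeghi, 2016, Section 6).
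- **(F3)** Let $\Gamma$ be an undirected graph on $V$. A graphoid that contains $\langle u,v\mid V\setminus uv\rangle$ for all non-adjacent $u,v$ contains $J(\Gamma)$ (Pearl and Paz; see Lauritzen, 1996, Theorem 3.7).

### 2.2 Assumptions and Correctness Conditions

A distribution $P$ is *Markovian* to $G$ if $J(G)\subseteq J(P)$, and *faithful* to $G$ if equality holds. We call the triples in $J(P)\setminus J(G)$ *accidental*.

**Definition 2** (Pearl-minimality; Pearl and Verma, 1991). $P$ is *Pearl-minimal* to $G$ if it is Markovian to $G$ and no graph $K$ satisfies $J(G)\subsetneq J(K)\subseteq J(P)$.

Call a pair of nodes *inseparable* if no set separates it. In a maximal graph these pairs are the edges. Let $P$ be Markovian to $G$. Then $P$ is *minimally Markovian* to $G$ if each inseparable pair is dependent given every set (adjacency faithfulness). The graph $G$ is a *sparsest Markov graph* if no graph to which $P$ is Markovian has fewer inseparable pairs.

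We use the language of Teh et al. (2024). A *property* $\mathcal A$ is a relation between distributions and graphs on a common finite node set, and we write $\mathcal A(P,G)=\top$ when it holds. Our properties depend on $G$ only through $J(G)$. The corresponding algorithm returns every $G$ with $\mathcal A(P,G)=\top$. It returns exactly the Markov equivalence class of $G$ when $(P,G)$ lies in the *support*

$$\operatorname{supp}(\mathcal A)=\{(P,G):\mathcal A(P,G)=\top,\text{ and }J(H)=J(G)\text{ whenever }\mathcal A(P,H)=\top\}.$$

A larger support is a weaker correctness condition. We call a property *meaningful* if it implies Pearl-minimality. Lin and Zhang (2020) give a learning-theoretic argument for this requirement.

## 3. Theory and Main Results

**Definition 3** (Stable support). The *stable support* of a property is
$$\operatorname{ssupp}(\mathcal A)=\{(P,G):(P_W,G_W)\in\operatorname{supp}(\mathcal A)\text{ for every }W\subseteq V\}.$$

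This is the exact condition for the algorithm to be correct whichever variables are recorded. Here $V$ need only contain the variables that could be recorded, since $G$ may itself be a margin of a larger graph.

**Remark 1.** The support and the stable support can differ. Raskutti and Uhler (2018) show that SMR holds for $1\to2\to3\to4\leftarrow1$ with the accidental independence $\langle1,2\mid4\rangle$. If node 3 is hidden, the true margin is complete, so it is no longer sparsest. ◇

**Definition 4** (Hereditary Pearl-minimality). We write $\mathcal M^*(P,G)=\top$ if $P_W$ is Pearl-minimal to $G_W$ for every $W\subseteq V$.

**Theorem 1** (Weakest correctness condition).

1. If $\mathcal M^*(P,G)=\top$ and $\mathcal M^*(P,H)=\top$, then $G$ and $H$ are Markov equivalent.
2. For every meaningful property $\mathcal A$,
$$\operatorname{ssupp}(\mathcal A)\subseteq\operatorname{ssupp}(\mathcal M^*)=\{(P,G):\mathcal M^*(P,G)=\top\}.$$

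The substance is Item 1, from which Item 2 follows quickly. On a fixed node set, a distribution that is faithful to no graph has several Pearl-minimal classes (Lam et al., 2022; Teh et al., 2024). Item 1 says that at most one of them stays minimal in every margin. No background knowledge or rule for breaking ties is needed to single it out.

Pearl-minimality need not be postulated. It follows from asking that a condition not be harmed by having fewer accidental independences.

**Corollary 1** (Axiomatic form). Let $\mathcal C$ be a class of pairs $(J,G)$, where $J$ is a graphoid containing $J(G)$. Suppose that:

- (a) $(J(G),G)\in\mathcal C$ for every $G$;
- (b) if $(J,G)\in\mathcal C$ and $J'$ is a graphoid with $J(G)\subseteq J'\subseteq J$, then $(J',G)\in\mathcal C$;
- (c) if $(J,G)\in\mathcal C$, then $(J_W,G_W)\in\mathcal C$ for every $W$;
- (d) if $(J,G),(J,H)\in\mathcal C$, then $J(G)=J(H)$.

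Then every pair in $\mathcal C$ satisfies $\mathcal M^*$, and the pairs satisfying $\mathcal M^*$ themselves obey (a)–(d). If $\mathcal C$ is also closed under conditioning, then $\mathcal C$ is faithfulness.

### 3.1 Graphs with the Same Proper Margins

Graphs $G$ and $H$ on $V$ have the *same proper margins* if $J(G)_W=J(H)_W$ for all $W\subsetneq V$. A smallest counterexample to Theorem 1 would consist of two such graphs.

**Definition 5** (Tight pairs). A pair $\{a,b\}$ is *tight* in a graph on $V$ if $V\setminus ab$ separates it and no other set does. We then also call the triple $\langle a,b\mid V\setminus ab\rangle$ tight.

**Proposition 1** (Proper margins determine everything but the tight triples).

1. If $G$ and $H$ have the same proper margins, then every triple in $J(H)\setminus J(G)$ is tight in $H$.
2. Deleting any collection of tight triples from the model of a graph leaves the model of a graph.

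**Proposition 2** (Tight triples cannot compete). Let $\mathcal M^*(P,G)=\top$, and let $H$ have the same proper margins as $G$. Then every tight triple of $H$ that belongs to $J(P)$ also belongs to $J(G)$.

To prove Proposition 2, we show that a tight triple missing from $G$ can be added to it without losing any separation, either on $V$ or after hiding one node. The resulting graph may have arrows pointing into lines even if $G$ and $H$ are DAGs. This is why the theorem needs anterial graphs.

### 3.2 The Condition as a List of Dependences

**Definition 6** (Deceptive triples). Let $\langle a,b\mid C\rangle\notin J(G)$ and $W=C\cup\{a,b\}$. The triple is *deceptive* for $G$ if $J(G)_W\cup\{\langle a,b\mid C\rangle\}$ is the model of a graph on $W$.

If a deceptive triple were the only accidental independence in $P_W$, then $P_W$ would be faithful to a wrong graph. So these triples have to be excluded. Nothing else does, however many accidental independences occur together.

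**Theorem 2** (Exact description). $\mathcal M^*(P,G)=\top$ if and only if $P$ is Markovian to $G$ and $J(P)$ contains no triple that is deceptive for $G$.

The following notion helps to classify triples.

**Definition 7** (Upstream sets). In a graph $G$ on $V$, a set $S$ is *upstream* if it contains nodes $u,v$ with
$$u\perp_G v\mid S\setminus uv\qquad\text{and}\qquad u\not\perp_G v\mid V\setminus uv.$$

The separations then show that some node is not anterior to $S$. This is the familiar inference from a dependence induced by conditioning (Claassen and Heskes, 2011; Meek and Sadeghi, 2026).

**Proposition 3** (Which dependences are needed). Let $\langle a,b\mid C\rangle\notin J(G)$ and $W=C\cup\{a,b\}$.

1. If some upstream set of $G_W$ contains both $a$ and $b$, the triple is not deceptive. This includes the case where a subset of $C$ separates $a$ and $b$.
2. If one of $a,b$ lies in no upstream set of $G_W$, then $\mathcal M^*(P,G)=\top$ implies $\langle a,b\mid C\rangle\notin J(P)$.
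3. If $a\perp_G k\mid C\setminus k$ for some $k\in C$, the triple is not deceptive.

Moreover, let $G$ be a DAG on $n$ nodes whose moral graph has maximum degree $\Delta$. For each pair $a,b$, the proportion of sets $C\subseteq V\setminus ab$ that give a deceptive triple is at most
$$\left(1-2^{-\Delta-1}\right)^{n/(\Delta^2+1)-2}.$$

By comparison, adjacency faithfulness asserts a dependence for every set $C$ and every edge.

## 4. Applications to Algorithms

The procedure below, which we call the *sieve*, accepts elementary triples in order of size. It tests a triple only if accepting it would leave the variables involved with the model of a graph.

**The sieve.** Visit the sets $W\subseteq V$ with $|W|\ge2$ in order of size. At each $W$, do the following.

1. *Deduce.* For all distinct $u,v,k\in W$, put $Z=W\setminus uvk$. If $\langle u,v\mid Z\rangle$ and $\langle u,k\mid Z\rangle$ have been accepted, accept $\langle u,v\mid W\setminus uv\rangle$. Let $B_W$ be the set of accepted triples within $W$ at the end of this step.
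2. *Test.* Consider each pair $a,b\in W$ that is separated by no triple of $B_W$. If $B_W\cup\{\langle a,b\mid W\setminus ab\rangle\}$ is the set of elementary separations of some graph on $W$, test this triple, and accept it if it belongs to $J(P)$.

**Theorem 3** (Exact correctness condition for the sieve). Let $P$ be Markovian to $G$. The accepted triples are exactly the elementary separations of $G$ if and only if $\mathcal M^*(P,G)=\top$.

Thus the algorithm corresponding to $\mathcal M^*$ runs the sieve and returns the graphs with the accepted separations, provided $P$ is Markovian to them.

**Corollary 2** (Upgrading an algorithm). Let $\mathcal M^*(P,G)=\top$. Consider an algorithm that tests elementary triples and is correct when its tests are answered by $J(G)$. It is also correct when they are answered by the sieve run on $P$. If it conditions on at most $s$ variables, the sieve needs $O(n^{s+2})$ tests, where $n=|V|$, each conditioning on at most $s$ variables. For fixed $s$, the sieve then takes polynomial time.

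For example, PC with the sieve learns a DAG of maximum degree $d$ from $O(n^{d+2})$ tests under the condition of Theorem 1.

**Remark 2.** Using the graphoid axioms to overrule tests is an idea of Bromberg and Margaritis (2009). Franquesa Monés et al. (2026) observe that an algorithm which avoids conditioning on downstream nodes survives some violations of faithfulness. What is added here is the exact correctness condition, and its optimality. ◇

## 5. Applications to Minimality

### 5.1 Comparing Correctness Conditions

**Proposition 4** (Other notions of minimality need stronger conditions). The stable supports of faithfulness, of the minimally Markovian property and of the sparsest Markov property are each strictly contained in $\operatorname{ssupp}(\mathcal M^*)$.

Strictness comes from the next example, which involves no tuning of coefficients.

**Example 1** (A hidden cause determined by two measurements). Let $m\ge4$, and let $L,Z,\epsilon_1,\dots,\epsilon_m$ be independent standard normal variables. The variable $L$ is hidden. We observe $Z$ together with
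$$X_i=L+\epsilon_i\quad(1\le i\le m),\qquad Y=L+Z.$$
The observed distribution $P$ is a non-degenerate Gaussian. The true graph $G$ has arcs between all of $X_1,\dots,X_m,Y$, and the arrow $Z\to Y$. Its elementary separations are $\langle X_i,Z\mid C\rangle$ with $Y\notin C$.

Given a set $C$ of other observed variables, the conditional covariances are:

- $\operatorname{Var}(L\mid C)$ for the pairs $(X_i,X_j)$ and $(X_i,Y)$;
- $-\operatorname{Var}(L\mid C)$ for $(X_i,Z)$ when $Y\in C$;
- $1$ for $(Y,Z)$.

Now $\operatorname{Var}(L\mid C)=0$ exactly when $Y,Z\in C$. So the accidental elementary triples are $\langle X_i,X_j\mid C\rangle$ with $Y,Z\in C$. In the margin on $W=C\cup\{X_i,X_j\}$, the pair $X_i,Z$ shows that $W\setminus Y$ is upstream. Proposition 3 and Theorem 2 give $\mathcal M^*(P,G)=\top$.

Adjacency faithfulness fails on all $\binom m2$ edges among the $X_i$. SMR fails too. Indeed $P$ is Markovian to the DAG with $Z\to Y$ and $Y\to X_i\leftarrow Z$, which has $2m+1$ edges against $\binom{m+1}2+1$ for $G$. The sieve nevertheless recovers $G$. ◇

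**Example 2** (The four-cycle of Teh et al., 2024). Let
$$J(P)=\{\langle1,2\mid\emptyset\rangle,\ \langle3,4\mid\emptyset\rangle,\ \langle1,2\mid\{3,4\}\rangle,\ \langle3,4\mid\{1,2\}\rangle\}.$$
Their four notions of minimality cannot choose between two DAGs, one with arrows from $\{1,2\}$ to $\{3,4\}$ and one with the reverse arrows. Neither satisfies $\mathcal M^*$, since each has a superfluous edge in the margin on its two sinks. The four-cycle of arcs has just the first two separations. The other two are not deceptive for it, by Proposition 3, so it is the class selected by $\mathcal M^*$. ◇

### 5.2 Necessity of the Hypotheses

**Example 3** (Margins are needed). Let $X_1,X_2,\epsilon_1,\epsilon_2$ be independent standard normal variables and $X_3=(X_1+\epsilon_1,X_2+\epsilon_2)$. Then $J(P)=\{\langle1,2\mid\emptyset\rangle,\langle1,2\mid3\rangle\}$. The distribution is Pearl-minimal both to $1\to3\leftarrow2$ and to $1\to3\to2$. Either can be adjoined to faithfulness to give a meaningful property, and no support contains both. So there is no largest support. Only the collider satisfies $\mathcal M^*$. ◇

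**Example 4** (Intersection is needed). Let $X_1=X_2=X_3$ be a fair coin. Each pair is dependent, and is independent given the third variable. By (F1), a graph to which $P$ is Markovian has at most one of these three separations. So all three undirected paths satisfy $\mathcal M^*$, and they are not Markov equivalent. ◇

**Example 5** (Ancestral graphs are not enough). Let $P$ be a Gaussian distribution faithful to the chain graph $1\to3-4\leftarrow2$ (Peña, 2011). Then
$$J(P)=\{\langle1,2\mid\emptyset\rangle,\ \langle1,4\mid\{2,3\}\rangle,\ \langle2,3\mid\{1,4\}\rangle\}.$$
The DAG $G_1$ with $1\to3\leftarrow2$ and $3\to4\leftarrow2$ has exactly the first two of these separations. Its mirror image $G_2$ has the first and the third.

No ancestral graph has the model $J(P)$. A maximal one would be the path $1,3,4,2$ with both inner nodes non-colliders, and this path would connect $1$ and $2$ given $\emptyset$. Hence, among ancestral graphs, $G_1$ and $G_2$ are both Pearl-minimal. Their proper margins are faithful, so either can be adjoined to faithfulness, and there is no largest stable support. ◇

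Even so, restricting the class of graphs can never overturn the answer given by $\mathcal M^*$.

**Proposition 5** (Smaller classes of graphs). Let $\mathbb G$ be a class of graphs whose models are closed under margins, such as the ancestral graphs. Let $G,H\in\mathbb G$ with $\mathcal M^*(P,G)=\top$. If, for every $W$, the distribution $P_W$ is Pearl-minimal to $H_W$ among the graphs of $\mathbb G$, then $H$ is Markov equivalent to $G$.

## 6. Summary and Discussion

How far faithfulness can be relaxed depends on which operations the condition has to survive. On a fixed set of variables there is no weakest condition. If the condition must survive both marginalisation and conditioning, faithfulness cannot be relaxed at all. If it must survive marginalisation alone, there is a weakest condition, it is strictly weaker than faithfulness, and the sieve attains it.

The results assume an independence oracle, and the sieve takes exponential time or more when conditioning sets are unbounded. Also, $\mathcal M^*$ is optimal among stable supports only. On a fixed set of variables it is incomparable with SMR, by Remark 1 and Example 1. We do not know whether graphs of bounded degree with large separating sets can be learned in polynomial time under $\mathcal M^*$.

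## Appendix: Proofs

A *chain component* is a connected component under lines. A *district* is a connected component under lines and arcs. For a district $D$, let
$$\operatorname{in}(D)=\{u: u\to d\text{ or }u\leftrightarrow d\text{ for some }d\in D\}.$$
In the undirected *moral graph* $G^m$, two nodes are adjacent if they are adjacent in $G$ or lie in a common set $\operatorname{in}(D)$. We write $G[A]$ for the subgraph induced by $A$.

The first lemma combines the criteria of Frydenberg (1990) and Richardson and Spirtes (2002), and has the usual proof.

**Lemma 1** (Moralisation). Let $A=\operatorname{ant}(X\cup Y\cup Z)$. Then $X\perp_GY\mid Z$ if and only if $Z$ separates $X$ from $Y$ in $G[A]^m$.

*Proof.* Take a connecting walk. Every inner non-collider section has an outgoing arrow on the walk. Following the walk in that direction leads, along lines and forward arrows, to a collider section or an endpoint. So the walk lies in $A$.

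Now delete its collider sections. Consecutive collider sections are joined by arcs, so each deleted run lies in one district $D$ of $G[A]$, and the two nodes flanking it lie in $\operatorname{in}(D)$. What remains gives a walk in $G[A]^m$ that avoids $Z$.

Conversely, take a path from $X$ to $Y$ in $G[A]^m$ that avoids $Z$. Replace each edge not in $G$ by a walk through the relevant district, all of whose inner sections are colliders. This gives a walk in $G[A]$ from $X$ to $Y$ whose non-collider sections avoid $Z$. Among such walks, choose one with the fewest collider sections that miss $Z$.

Suppose such a section remains, and let $s$ be one of its nodes. Let $\rho$ be a shortest path of lines and forward arrows from $s$ to $X\cup Y\cup Z$. If $\rho$ ends in $Z$, insert $\rho$ and its reverse at $s$. If it ends in $Y$, replace the part of the walk after $s$ by $\rho$, and argue symmetrically for $X$. In each case the non-collider sections still avoid $Z$, and fewer collider sections miss $Z$. So the chosen walk is connecting. ∎

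Since $G[A]^m$ grows with $A$, Lemma 1 has three consequences.

- **(M1)** If $A$ is an anterior set, every separation of $G[A]^m$ is a separation of $G$, and $J(G[A])=J(G)_A$.
- **(M2)** If $A$ is an anterior set and $u,v\in A$, then $u\perp_Gv\mid A\setminus uv$ exactly when $u,v$ are non-adjacent in $G[A]^m$.
- **(M3)** If $u,v\in S\subseteq S'\subseteq\operatorname{ant}(S)$ and $u\perp_Gv\mid S\setminus uv$, then $u\perp_Gv\mid S'\setminus uv$.

A chain component is *terminal* if none of its nodes has a child.

**Lemma 2** (Terminal components).

1. A childless node lies in $\operatorname{in}(D)$ only if $D$ is its own district.
2. Let $\tau$ be a terminal component in the district $D$. Let $z\notin\tau$ be adjacent in $G^m$ to $t\in\tau$. Then $z\in\operatorname{in}(D)$. Unless $z\to t$, also $t\in\operatorname{in}(D)$. In particular, the nodes outside $\tau$ with a neighbour in $\tau$ are pairwise adjacent in $G^m$.
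3. If $A$ is an anterior set and $Q\not\subseteq A$, then some terminal component of $G[\operatorname{ant}(A\cup Q)]$ meets $Q$ and is disjoint from $A$.

*Proof.* (1) The edge into $D$ must be an arc.

(2) Either $z\to t$, or $z\leftrightarrow t$, or both nodes lie in some $\operatorname{in}(D')$. In the last case $D'=D$ by (1).

(3) Take the component of a node that is maximal in $Q\setminus A$ for the anterior relation. A child of this component within $\operatorname{ant}(A\cup Q)$ would be anterior to $A$ or to a strictly later node of $Q\setminus A$. Both are impossible. ∎

**Lemma 3** (Tight pairs). Let $u\perp_Gv\mid V\setminus uv$. If $\{u,v\}$ is tight, then every other node is adjacent to both $u$ and $v$ in $G^m$, and $\operatorname{ant}(u,v)=V$. If it is not tight, then, after possibly exchanging $u$ and $v$, some node $k$ satisfies
$$u\perp_G\{v,k\}\mid V\setminus uvk. \tag{1}$$

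*Proof.* By (M2), $u$ and $v$ are non-adjacent in $G^m$. If some other node $k$ is non-adjacent to one of them, say $u$, then (M1) gives (1), and the pair is not tight.

Suppose instead that every other node is adjacent to both. If $\operatorname{ant}(u,v)\ne V$, some terminal component avoids $u$ and $v$ by Lemma 2(3). Then $u$ and $v$ are adjacent by Lemma 2(2), a contradiction. So $\operatorname{ant}(u,v)=V$. By Lemma 1, any separating set contains all common neighbours in $G^m$. Hence the pair is tight. ∎

**Proof of Proposition 1.** (1) By (F1), a triple $\langle X,Y\mid Z\rangle$ holds in a graph exactly when all $\langle x,y\mid Z\rangle$ with $x\in X$, $y\in Y$ do. If $|X\cup Y|\ge3$, these lie in proper margins. So $G$ and $H$ can differ only on triples $\langle u,v\mid V\setminus uv\rangle$. If such a triple holds in $H$ and is not tight, then (1) holds in $H$, and hence in $G$. Weak union puts the triple in $J(G)$.

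(2) Deleting one tight triple leaves the others tight, so it suffices to delete one. Let $\{a,b\}$ be tight in $G$ and put $R=V\setminus ab$. We add an edge between $a$ and $b$ to obtain a graph $G^+$ with the same anterior relation, whose moral graph is $G^m$ plus the edge $ab$. By Lemma 3, $a$ and $b$ are already adjacent in $G^m$ to all of $R$. So we only need to check that no adjacency is created within $R$.

Suppose one of the nodes, say $a$, is anterior to the other. Add $a-b$ if they share a chain component, and $a\to b$ otherwise. The districts are unchanged, and each $\operatorname{in}(D)$ gains at most the node $a$.

Otherwise add $a\leftrightarrow b$. Since $\operatorname{ant}(a,b)=V$, the components $\tau_a,\tau_b$ of $G$ are distinct and terminal. Let $D_a,D_b$ be their districts in $G$. If both components had a second node, Lemma 2(2) would give $b\in\operatorname{in}(D_a)$ and $a\in\operatorname{in}(D_b)$. Then $D_a=D_b$ by Lemma 2(1), making $a$ and $b$ adjacent in $G^m$. So one of the components is a single node, and $R$ is already complete in $G^m$ by Lemma 2(2).

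No anterior set other than $V$ contains both $a$ and $b$. By Lemma 1, passing to $G^+$ can therefore lose a separation $\langle X,Y\mid Z\rangle$ only if $a$ and $b$ lie in different components of $G^m-Z$. This forces $Z=R$. So exactly $\langle a,b\mid R\rangle$ is lost. ∎

The next four lemmas prepare for Proposition 2. By (M2), an anterior set $A$ fails to be upstream exactly when $G[A]^m$ is the subgraph of $G^m$ induced by $A$.

**Lemma 4** (Upstream sets).

1. $V$ is not upstream, and every maximal upstream set is an anterior set. Hence no upstream set contains a tight pair.
2. Graphs with the same proper margins have the same upstream sets.
3. Let $A$ be an anterior set. Let $\pi$ be a chordless path in $G^m$ with both ends in $A$ and some node outside $A$. Then $\operatorname{ant}(A\cup\pi)$ is upstream.

*Proof.* (1) The first claim is immediate. If $S$ is upstream, so is $\operatorname{ant}(S)$, by (M3). The last claim follows from Lemma 3.

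(2) Let $u,v$ show that $S$ is upstream in $G$. As $S\ne V$, we have $u\perp_Hv\mid S\setminus uv$, so the pair is not tight in $H$. By Proposition 1(1), $u\not\perp_Hv\mid V\setminus uv$.

(3) Suppose $A'=\operatorname{ant}(A\cup\pi)$ is not upstream. Then $\pi$ is a chordless path in $G[A']^m$. By Lemma 2(3), some terminal component $\tau$ of $G[A']$ meets $\pi$ but avoids its ends. Take a maximal run of consecutive nodes of $\pi$ in $\tau$. The two nodes flanking it are adjacent by Lemma 2(2), which gives a chord. ∎

**Lemma 5** (Attaching an undirected block). Let $J$ be a graphoid on the disjoint union $V=U\cup T$. Let $L$ be a graph on $U$ with $J(L)\subseteq J$. Let $\Gamma$ be an undirected graph on $V$ such that $\langle u,v\mid V\setminus uv\rangle\in J$ for all non-adjacent $u,v$. Form $K$ from $L$ by adding the nodes of $T$, a line for each edge of $\Gamma$ within $T$, and an arrow $u\to t$ for each edge of $\Gamma$ with $u\in U$, $t\in T$. Then $K$ is anterial and $J(L)\subseteq J(K)\subseteq J$.

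*Proof.* No node of $T$ is anterior to a node of $U$. So $K$ is anterial, $U$ is an anterior set, and $J(L)\subseteq J(K)$. By (F3), $J(\Gamma)\subseteq J$.

An anterior set $A$ of $K$ consists of an anterior set $A_0$ of $L$ and some connected components $\tau_1,\dots,\tau_r$ of $\Gamma[T]$. The set $\partial\tau_l$ of $\Gamma$-neighbours of $\tau_l$ in $U$ lies in $A_0$. The edges of $K[A]^m$ are

- those of $L[A_0]^m$,
- those of $\Gamma$ that meet some $\tau_l$, and
- all pairs within some $\partial\tau_l$.

By Lemma 1 and (F3), it suffices to show that $\langle u,v\mid A\setminus uv\rangle\in J$ whenever $u,v$ are non-adjacent in $K[A]^m$.

If one of them, say $u$, lies in $T$, then $A\setminus uv$ contains all its $\Gamma$-neighbours. So the triple is in $J(\Gamma)$.

If $u,v\in A_0$, put $A_l=A_0\cup\tau_1\cup\dots\cup\tau_l$. We show by induction that $\langle u,v\mid A_l\setminus uv\rangle\in J$. For $l=0$ the triple is in $J(L)$. For $l\ge1$, one of the two nodes, say $u$, is not in $\partial\tau_l$. Then $\langle u,\tau_l\mid A_{l-1}\setminus u\rangle\in J(\Gamma)$. Contraction gives $\langle u,\tau_l\cup\{v\}\mid A_{l-1}\setminus uv\rangle\in J$, and weak union completes the step. ∎

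**Lemma 6** (A node in no upstream set). Let $P$ be Markovian to $G$, and let $\langle a,b\mid V\setminus ab\rangle$ be accidental. If one of $a,b$ lies in no upstream set, then $P$ is not Pearl-minimal to $G$.

*Proof.* Let $U$ be the union of the upstream sets, and put $T=V\setminus U$. By Lemma 4(1), $U$ is an anterior set. Apply Lemma 5 with $L=G[U]$ and with $\Gamma$ equal to $G^m$ minus the edge $ab$. This gives a graph $K$ with $J(K)\subseteq J(P)$.

We claim that $K^m\subseteq\Gamma$. Since $\{a,b\}\not\subseteq U$, it suffices to show that any two nodes $x,y$ in a common set $\partial\tau$ are adjacent in $G^m$. They are joined in $G^m$ by a path with all inner nodes in $T$. If they were non-adjacent, a shortest such path would be chordless. Lemma 4(3) would then give an upstream set meeting $T$, which is impossible. This proves the claim, and so $a\perp_Kb\mid V\setminus ab$.

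It remains to show that $J(G)\subseteq J(K)$. Let $X\perp_GY\mid Z$ and $A=\operatorname{ant}_G(X\cup Y\cup Z)$. If $A\subseteq U$, the triple is in $J(L)\subseteq J(K)$.

Otherwise no set containing $A$ is upstream. Suppose some path in $G^m$ joins $X$ to $Y$ and avoids $Z$, and take a shortest one. It is chordless. It cannot lie within $A$, since it would then be a path in $G[A]^m$, contrary to Lemma 1. It cannot leave $A$ either, by Lemma 4(3). So $Z$ separates $X$ from $Y$ in $G^m$, hence in $K^m$, and hence in $K$ by (M1).

Thus $J(G)\subsetneq J(K)\subseteq J(P)$. ∎

**Lemma 7** (Every node in an upstream set). Let $G$ and $H$ have the same proper margins, and suppose every node lies in an upstream set. Let $\{i,j\}$ be tight in $G$, and let a different pair $\{a,b\}$ be tight in $H$. After renaming within the pairs, $a=i$, and no triple of $J(G)_{V\setminus b}$ involves $j$.

*Proof.* Take maximal upstream sets $A\ni i$ and $B\ni j$. By Lemma 4, each is an anterior set in both graphs, and neither contains $\{i,j\}$ or $\{a,b\}$. Also $V=\operatorname{ant}_G(i,j)\subseteq A\cup B$. So we may name the nodes so that
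$$i,a\in A\setminus B,\qquad j,b\in B\setminus A.$$
The pairs differ, so by symmetry we may assume $b\ne j$. Put $R=V\setminus ij$, so that $b\in R$.

Graph notions below refer to $G$ unless marked otherwise. Neither of $i,j$ is anterior to the other, so their chain components $\tau_i,\tau_j$ are distinct and terminal. Let $D_i,D_j$ be their districts. By Lemma 3, every node of $R$ is adjacent to both $i$ and $j$ in $G^m$.

*Step 1: $\operatorname{ant}(j)=V\setminus i$.* Suppose not, so that $E=R\setminus\operatorname{ant}(j)$ is non-empty. The set $E'=R\setminus\operatorname{ant}(i)$ is also non-empty, as it contains $b$. Lemma 2(2) gives
$$E\cup\{j\}\subseteq\operatorname{in}(D_j),\qquad E'\cup\{i\}\subseteq\operatorname{in}(D_i).$$
Since $i$ and $j$ are non-adjacent in $G^m$, we have $D_i\ne D_j$.

A node of $\tau_i\setminus i$ would be childless and lie in $E\subseteq\operatorname{in}(D_j)$, contrary to Lemma 2(1). So $\tau_i=\{i\}$, and similarly $\tau_j=\{j\}$. It follows that $R$ and $V\setminus i$ are anterior sets. By Lemma 2(2), it also follows that $R\subseteq\operatorname{in}(D_j)$.

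Choose $c\in E$ with no child in $E$. No child of $c$ is anterior to $j$, so its only possible child is $i$. As $c\in\operatorname{in}(D_j)$ and $i\notin D_j$, the node $c$ has an arc into $D_j$. Hence $c\in D_j$. In the same way there is $c'\in E'\cap D_i$ whose only possible child is $j$.

In $G[R]$, the nodes $c,c'$ are childless and lie in different districts. So they are non-adjacent in $G[R]^m$, by Lemma 2(1). In $G[V\setminus i]$, the set $D_j$ is still a district and $c,c'\in\operatorname{in}(D_j)$. By (M2),
$$c\perp c'\mid R\setminus cc',\qquad c\not\perp c'\mid(R\cup\{j\})\setminus cc'.$$
Both statements lie in proper margins, so they hold in $H$ too. By (M3), $j\notin\operatorname{ant}_H(R)$, and so $j\notin\operatorname{ant}_H(b)$. Also $\operatorname{ant}_H(a)\subseteq A$ and $j\notin A$. This contradicts $\operatorname{ant}_H(a,b)=V$, and proves Step 1.

Since $a\notin B\supseteq\operatorname{ant}(j)$, we conclude that $a=i$.

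*Step 2: $b$ is adjacent to every other node, both in $G[V\setminus i]^m$ and in $G^m$.* Suppose $b$ and $k$ are non-adjacent in $G[V\setminus i]^m$. Then $\langle b,k\mid V\setminus ibk\rangle$ holds in $G$, and so in $H$. In $H$ we also have $\langle b,i\mid V\setminus ib\rangle$. Contraction and decomposition give $b\perp_Hi\mid V\setminus ibk$, contrary to tightness. In $G^m$, the node $b$ is in addition adjacent to $i$, because $b\in R$.

Finally, consider a triple $\langle X,Y\mid Z\rangle$ that involves $j$ but not $b$. By Step 1, $\operatorname{ant}(X\cup Y\cup Z)$ is $V\setminus i$ or $V$. By Step 2, $b$ joins $X$ to $Y$ in the corresponding moral graph. So the triple is not a separation of $G$. ∎

**Proof of Proposition 2.** Suppose that $\langle a,b\mid V\setminus ab\rangle$ is tight in $H$ and lies in $J(P)\setminus J(G)$. Let $U$ be the union of the upstream sets. By Lemma 4, $U$ is the same for both graphs and is an anterior set in each. Lemma 6 gives $a,b\in U$, so $U\supseteq\operatorname{ant}_H(a,b)=V$.

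Suppose first that $G$ has no tight pair. By Proposition 1(1), $J(H)$ is $J(G)$ together with some tight triples. By Proposition 1(2), $J(G)\cup\{\langle a,b\mid V\setminus ab\rangle\}$ is the model of a graph. This contradicts Pearl-minimality.

So $G$ has a tight pair $\{i,j\}$, necessarily different from $\{a,b\}$. Name the nodes as in Lemma 7, and put $W=V\setminus b$. The graphoid $J(P)$ contains $\langle i,j\mid V\setminus ij\rangle$ and $\langle i,b\mid V\setminus ib\rangle$. By intersection and decomposition, it contains $\langle i,j\mid W\setminus ij\rangle$.

Apply Lemma 5 to $J(P)_W$, with $T=\{j\}$, with $L=G_{W\setminus j}$, and with $\Gamma$ the complete graph on $W$ minus the edge $ij$. By Lemma 7, $J(G)_W=J(L)$. The resulting graph $K$ also has the separation $\langle i,j\mid W\setminus ij\rangle$. Therefore
$$J(G)_W\subsetneq J(K)\subseteq J(P)_W,$$
which contradicts Pearl-minimality in the margin $W$. ∎

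**Proof of Proposition 5.** Otherwise, take a minimal $W$ with $J(G)_W\ne J(H)_W$. Then $G_W$ and $H_W$ have the same proper margins, and $\mathcal M^*(P_W,G_W)=\top$. A triple in $J(H)_W\setminus J(G)_W$ would lie in $J(P)$ and be tight in $H_W$, by Proposition 1(1). Proposition 2 rules this out. So $J(H)_W\subsetneq J(G)_W\subseteq J(P)_W$. Since $G_W$ can be chosen in $\mathbb G$, this contradicts the minimality of $H_W$. ∎

**Proof of Theorem 1.** Item 1 is Proposition 5 for the class of all graphs, which is closed under margins by (F2).

If $\mathcal A$ is meaningful and $(P,G)\in\operatorname{ssupp}(\mathcal A)$, then every margin is Pearl-minimal, so $\mathcal M^*(P,G)=\top$. This applies in particular to $\mathcal A=\mathcal M^*$. Conversely, if $\mathcal M^*(P,G)=\top$, then $\mathcal M^*(P_W,G_W)=\top$ for every $W$. By Item 1, each $(P_W,G_W)$ lies in $\operatorname{supp}(\mathcal M^*)$. ∎

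**Proof of Corollary 1.** Suppose $(J,G)\in\mathcal C$ and $J(G)\subsetneq J(K)\subseteq J$. Then $(J(K),G)\in\mathcal C$ by (b) and (F1), and $(J(K),K)\in\mathcal C$ by (a). This contradicts (d). So $\mathcal C$ implies Pearl-minimality, and by (c) it implies $\mathcal M^*$. The property $\mathcal M^*$ satisfies (a)–(c) by definition, and (d) by Theorem 1.

Now let $\mathcal C$ be closed under conditioning. A graphoid is determined by its elementary triples, so if $J\ne J(G)$, some $\langle a,b\mid C\rangle$ is accidental. Condition on $C$ and take the margin on $\{a,b\}$. The resulting pair has an edge between independent variables, so it is not Pearl-minimal. ∎

**Proof of Theorem 2.** A deceptive triple in $J(P)$ directly violates Pearl-minimality in its own margin.

Conversely, let $P$ be Markovian to $G$, and let $W$ be a minimal set on which Pearl-minimality fails. Take $K$ with $J(G)_W\subsetneq J(K)\subseteq J(P)_W$. By (F2) and the minimality of $W$, the graphs $K$ and $G_W$ have the same proper margins. By Proposition 1(1), the extra triples of $K$ are tight. By Proposition 1(2), we may delete all but one of them. The remaining triple is deceptive and lies in $J(P)$. ∎

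**Proof of Proposition 3.** Item 2 is Lemma 6 applied to $P_W$ and $G_W$.

For Items 1 and 3, suppose the triple is deceptive, and let $J(H)=J(G)_W\cup\{\langle a,b\mid C\rangle\}$. Then $H$ and $G_W$ have the same proper margins, so $\{a,b\}$ is tight in $H$. By Lemma 4, no upstream set contains both $a$ and $b$. This proves Item 1; its second sentence holds because, if $C'\subset C$ separates $a$ and $b$, then $C'\cup\{a,b\}$ is upstream. If $a\perp_Gk\mid C\setminus k$, then contraction and decomposition give $a\perp_Hb\mid C\setminus k$, contrary to tightness. This proves Item 3.

For the bound, greedily choose at least $n/(\Delta^2+1)$ nodes at pairwise distance at least three in $G^m$. Their closed neighbourhoods are disjoint, and at most two of them contain $a$ or $b$. If $C$ contains the closed neighbourhood of $k$, then $a\perp_Gk\mid C\setminus k$ by (M1), so Item 3 applies. A uniformly random $C$ contains each of the remaining neighbourhoods independently, with probability at least $2^{-\Delta-1}$. ∎

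**Proof of Theorem 3.** Suppose the accepted triples agree with $G$ on all proper subsets of $W$. Each triple deduced at $W$ is then a separation of $G_W$, by (F1), and is not tight. By Lemma 3, every non-tight separation $\langle u,v\mid W\setminus uv\rangle$ is deduced. Hence

$$B_W\text{ is the set of non-tight elementary separations of }G_W. \tag{2}$$

Let $\mathcal M^*(P,G)=\top$, and argue by induction on $|W|$. By (2) and Proposition 1(2), each tight triple of $G_W$ is tested. It is accepted because $P$ is Markovian to $G$. Conversely, a triple accepted after a test lies in $J(P)$, and it is tight in a graph with the same proper margins as $G_W$. By Proposition 2, it is a separation of $G_W$. So the accepted triples agree with $G$ on $W$.

Now suppose that the sieve accepts exactly the elementary separations of $G$, but that $\mathcal M^*$ fails. By Theorem 2, $J(P)$ contains a deceptive triple $\langle a,b\mid C\rangle$. Put $W=C\cup\{a,b\}$, and let $J(H)=J(G)_W\cup\{\langle a,b\mid C\rangle\}$. The tight triples of $H$ are this one and those of $G_W$. By (2) and Proposition 1(2) applied to $H$, the sieve tests $\langle a,b\mid C\rangle$. It then accepts the triple, a contradiction. ∎

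**Proof of Corollary 2.** By Theorem 3, the algorithm receives the answers that $J(G)$ would give. The decision on $\langle a,b\mid C\rangle$ uses only subsets of $C\cup\{a,b\}$. So the sieve can stop at sets of size $s+2$, after at most $\binom n2\sum_{t\le s}\binom{n-2}t$ tests. The check in Step 2 can be made by listing all graphs on $W$, at a cost that depends only on $s$. ∎

**Proof of Proposition 4.** Faithfulness is meaningful, so Theorem 1 covers it. Both other properties imply that $P$ is Markovian to $G$. If $\mathcal M^*$ fails, take $a,b,W$ and $H$ as at the end of the proof of Theorem 3. The pair $\{a,b\}$ is tight in $H$, so it is inseparable in $G_W$. Since $\langle a,b\mid C\rangle\in J(P)$, the distribution $P_W$ is not minimally Markovian to $G_W$. Also $P_W$ is Markovian to $H$, which has one inseparable pair fewer, so $G_W$ is not sparsest. Example 1 shows that all three inclusions are strict. ∎
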